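# Parameter Robustness Sets the Effective Dimension of Private Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained models whose outputs react little to parameter changes lose less accuracy when they are fine-tuned with *differential privacy* (DP). The DPAdapter paper explains this with an excess risk bound of order $\sqrt d/(n\epsilon)$ under the Polyak–Łojasiewicz (PL) condition, for $d$ parameters and $n$ records. The best general bound for PL losses has order $d/(n\epsilon)^2$, and it is optimal for losses with no further structure.

We determine the minimax risk of the DPAdapter model, and show that it can be far smaller. Let $\kappa$ be the normalized squared sensitivity of the model to its parameters, and let $\nu$ be its normalized curvature. Above a polynomial sample size, the optimal rate is obtained by replacing $d$ with
$$d_*=\min\Big\{d,\ \frac{\kappa}{(1-\nu)_+}\Big\}.$$
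The rate is thus free of the dimension exactly when $\nu<1$. A polynomial-time algorithm, GN-Spider, attains it without public data, convexity or a rank assumption. Under concentrated DP and for every fixed $\nu\in(0,1)$, we also locate the sample size at which the gain appears. A constant factor more data there lowers the optimal risk by a factor of order $d/\kappa$.

## 1 Introduction

Accurate private models are usually built by pre-training on public data and then fine-tuning with a private optimizer such as DP-SGD [1]. Wang et al. [26] proposed DPAdapter, which pre-trains for *parameter robustness*, meaning a small Lipschitz constant $\rho$ of the model in its parameters. Their Theorem 2 links this constant to private fine-tuning. It bounds the expected excess empirical risk by
$$
O\!\left(\frac{\mu\beta_1\rho\sqrt{\rho^2\beta_2+\beta\beta_1}\,\sqrt{d\,\Delta\log(n/\delta)\log(1/\delta)}}{n\epsilon}\right).\tag{1}
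$$
Here $\beta$ is the smoothness of the model, $\beta_1$ and $\beta_2$ are the Lipschitz and smoothness constants of the loss, $\mu$ is the PL parameter, and $\Delta$ bounds the initial excess risk.

**Challenges in Removing the Dimension.** Methods for general PL losses improve (1) to order $d/(n\epsilon)^2$ [11, 15, 17, 25], which matches the lower bound for strongly convex losses [3]. Known bounds that avoid $d$ assume low-rank gradients or a Hessian of small trace [13, 16, 20, 23]. A nonlinear model need satisfy neither assumption, because its own curvature can contribute to the Hessian in all $d$ directions.

**Our Solution.** We show that curvature below the PL constant can be ignored, however many directions carry it. In that regime, the PL inequality forces every gradient to overlap with the Gauss–Newton matrix of the model, whose trace is at most $\rho^2$. We estimate this matrix privately and use it to filter the noisy gradients.

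**Theoretical Results.** Once $n$ exceeds an explicit polynomial threshold, our algorithm is $(\epsilon,\delta)$-DP and has expected excess risk
$$
O\!\left(\frac{\mu\beta_1^2\rho^2\log(1/\delta)}{n^2\epsilon^2}\cdot
\min\Big\{d,\ \frac{2\mu\beta_2\rho^2}{(1-2\mu\beta\beta_1)_+}\Big\}\right).\tag{2}
$$
The hidden constant is absolute. The first step of the algorithm is at least as good as (1) at every sample size.

**Contributions.**

- *A faster rate.* We prove (2), which improves on the general PL rate by the factor $d/d_*$ (Theorem 1).
- *A matching lower bound.* The factor $d_*$ is optimal up to an absolute constant, including its growth as $\nu$ approaches $1$ (Theorem 2).
- *A threshold in the sample size.* For fixed $\nu\in(0,1)$ and $\kappa\le d$, the sample size we require is necessary under concentrated DP. Below it, the full dimension returns (Theorem 3).

**Roadmap.** Section 2 gives background, and Section 3 states the problem and the main observation. Section 4 presents the algorithm and the theorems, which Section 5 compares with earlier bounds. Sections 6–8 cover limitations, related work and conclusions. The proofs are in the appendix.

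## 2 Background

### 2.1 Differentially Private Machine Learning

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all neighbors and all events $E$. It is $\zeta^2/2$-*zCDP* (zero-concentrated DP) if the Rényi divergence of every order $\alpha>1$ between these two output laws is at most $\alpha\zeta^2/2$. We use the following facts from [4].

**Gaussian Mechanism and Composition.** Say that releasing a statistic of $\ell_2$-sensitivity $s$ with noise $\mathcal N(0,\sigma^2I)$ has *cost* $s^2/\sigma^2$. Adaptive releases whose costs sum to at most $\zeta^2$ are $\zeta^2/2$-zCDP.

**Conversion.** For $\epsilon\le\log(1/\delta)$, a $\zeta^2/2$-zCDP algorithm is $(\epsilon,\delta)$-DP when
$$\zeta=\frac{\epsilon}{2\sqrt{\log(1/\delta)}}.\tag{3}$$

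**Group Privacy.** Suppose two datasets differ in $m$ records. Under $\zeta^2/2$-zCDP, the output laws have KL divergence at most $m^2\zeta^2/2$. Under $(\epsilon,\delta)$-DP, they satisfy the DP inequality with parameters $(m\epsilon,me^{m\epsilon}\delta)$.

### 2.2 Parameter Robustness

Following [26], the parameter robustness of a real-valued model $f_\theta$, $\theta\in\mathbb R^d$, is measured by
$$\sup_{x,\theta,h}\frac{|f_{\theta+h}(x)-f_\theta(x)|}{\|h\|}.$$
For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, define the empirical risk and the Gauss–Newton matrix by
$$L(\theta)=\frac1n\sum_i\ell(f_\theta(x_i),y_i),\qquad
\Sigma(\theta)=\frac1n\sum_i\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top .$$
The excess risk is $u(\theta)=L(\theta)-\inf L$. Matrix norms are operator norms, and $\|g\|_M^2=g^\top Mg$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Problem Formulation and Key Observations

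### 3.1 Problem Formulation

**Threat Model.** The model $f$, the loss $\ell$, the pre-trained point $\theta_0$ and the constants below are public. Privacy must hold for all datasets. Accuracy is required on the *admissible* datasets, which are those satisfying Assumption 3.

**Assumption 1.** For every $x$, the map $\theta\mapsto f_\theta(x)$ is $\rho$-Lipschitz and $\beta$-smooth.

**Assumption 2.** For every $y$, the map $\ell(\cdot,y)$ is $\beta_1$-Lipschitz and $\beta_2$-smooth.

**Assumption 3.** We have $u(\theta_0)\le\Delta$, and $\|\nabla L(\theta)\|^2\ge u(\theta)/\mu$ whenever $u(\theta)\le2\Delta$.

These are the assumptions of [26], except that we require the PL inequality only on a sublevel set. Some localization is needed, because a nonconstant Lipschitz function cannot be PL on all of $\mathbb R^d$ (see [17]).

**Problem Definition.** Fix $\zeta\in(0,1]$ and set
$$N=n\zeta,\qquad U=2\mu\beta_1^2\rho^2,\qquad \kappa=2\mu\beta_2\rho^2,\qquad \nu=2\mu\beta\beta_1,$$
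$$\tau=(1-\nu)_+,\qquad H=\kappa+\nu,\qquad d_{\rm tr}=\kappa+\nu d,\qquad d_*=\min\{d,\kappa/\tau\},$$
with $\kappa/0=\infty$. We assume $\kappa\ge1$, which can be arranged by enlarging $\beta_2$. The minimax risk is
$$\mathcal R=\sup_{f,\ell,\theta_0,\Delta}\ \ \inf_{\mathcal A\text{ is }\zeta^2/2\text{-zCDP}}\ \ \sup_{\mathcal D\text{ admissible}}\mathbb E\,u(\mathcal A(\mathcal D)).$$

**Normalization.** Measure parameters in units of $2\mu\beta_1\rho$, model outputs in units of $2\mu\beta_1\rho^2$, and losses in units of $U$. In these units:

- $f$ is $1$-Lipschitz and $\nu$-smooth, so $\operatorname{tr}\Sigma\le1$.
- $\ell$ is $1$-Lipschitz and $\kappa$-smooth.
- Each per-record loss is $1$-Lipschitz and $H$-smooth [26, Lemma A.1].
- The PL inequality reads $\|\nabla L\|^2\ge2u$.

It follows that $u(\theta_0)\le1/2$, so we may assume $\Delta\le1/2$. The algorithm and the proofs use these units.

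### 3.2 Motivation and Key Observations

**Motivation.** At a minimizer of a $C^2$ PL function, the nonzero Hessian eigenvalues are at least the PL constant [19], which is $1$ here. The curvature of the model supplies at most $\nu$ to each of them. The rest comes from a matrix of trace at most $\kappa$, so at most $\kappa/(1-\nu)$ eigenvalues are nonzero. We need a form of this count that holds away from minimizers and uses no second derivatives.

**Key Observation.** Lemma A.1 shows that, with $g=\nabla L(\theta)$,
$$u(\theta+h)\le u(\theta)+\langle g,h\rangle+\tfrac12h^\top\big(\kappa\Sigma(\theta)+\nu I\big)h.\tag{4}$$
Take $h=-g$. The left side is nonnegative, and PL gives $u(\theta)\le\|g\|^2/2$. Therefore
$$\kappa\,g^\top\Sigma(\theta)\,g\ \ge\ (1-\nu)\|g\|^2 .$$
When $\nu<1$, the PL inequality thus remains true in the seminorm of $\kappa\Sigma/\tau$. In that seminorm, isotropic noise of unit variance has expected squared length at most $\kappa/\tau$, rather than $d$.

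**Design Goals.** We want a private matrix $M$ with two properties.

- *Progress.* The inequality $\|\nabla L\|_M^2\ge2u$ holds along the trajectory.
- *Noise tolerance.* The trace of $M$ is $O(d_*)$.

## 4 GN-Spider

### 4.1 Design Challenge

The matrix $\Sigma(\theta)$ depends on the private data and changes with $\theta$. In addition, releasing a fresh noisy gradient at every step would charge the noise at the curvature of the loss, and would not give the sharp factor $d_*$.

### 4.2 Design Intuition

Both difficulties disappear near the set of minimizers. The remaining trajectory is then short, so one estimate of $\Sigma$ serves throughout. Gradient differences along a short trajectory also have low sensitivity, so a whole phase costs about as much privacy as a single gradient.

### 4.3 Methodology Overview

**Step 1: Warm Start.** Noisy gradient descent brings the excess risk down to $O(d_{\rm tr}/N^2)$.

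**Step 2: Filter Estimation.** We release $\Sigma$ at the warm start and turn it into a filter $M$.

**Step 3: Filtered Descent.** We track the gradient through noisy differences, and move along $M$ times the estimate.

### 4.4 Design Details

Steps 1 and 3 run in phases. A phase takes a starting point $\vartheta_0$, a target level $\Gamma$ and a noise level $b$.

**Gradient Phase.** Let $T=\lceil12H\rceil$ and $\eta=3/T$. For $t=0,\dots,T-1$, set
$$\vartheta_{t+1}=\vartheta_t-\eta\big(\nabla L(\vartheta_t)+z_t\big),\qquad z_t\sim\mathcal N\big(0,\tfrac b{4\eta}I\big).$$
Return $\vartheta_T$.

**Filtered Phase.** This phase also takes a matrix $0\preceq M\preceq KI$. Let $T=\lceil32HK\rceil$ and $\eta=16\sqrt\Gamma/T$. Draw $z_0\sim\mathcal N(0,bI)$, and $z_t\sim\mathcal N(0,\frac bTI)$ for $1\le t<T$. For $t=0,\dots,T-1$:

1. Compute $\hat g_0=\nabla L(\vartheta_0)+z_0$ if $t=0$, and $\hat g_t=\hat g_{t-1}+\nabla L(\vartheta_t)-\nabla L(\vartheta_{t-1})+z_t$ otherwise.
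2. If $\|\hat g_t\|_M\le\sqrt\Gamma$, return $\vartheta_t$.
3. Otherwise set $\vartheta_{t+1}=\vartheta_t-\eta M\hat g_t/\|\hat g_t\|_M$.

If the loop completes, return $\vartheta_T$.

**Restarts.** Put $b_*=288/N^2$. The routine $\mathrm{Restart}(\theta,\Gamma_0,\omega)$ sets $\Gamma_j=8^{-j}\Gamma_0$. It lets $J$ be the largest $j\ge0$ with $\Gamma_j\ge\omega$, or $J=0$ if there is none. Starting from $\theta$, it runs phases $j=1,\dots,J$ in sequence, with level $\Gamma_j$ and noise $b_j=2^{J-j}b_*$. It returns the last point and the level $\Gamma_J\le\min\{\Gamma_0,8\omega\}$.

**Algorithm 1 (GN-Spider).**

1. Using gradient phases, compute $(\theta_{\rm w},\Delta')=\mathrm{Restart}(\theta_0,\Delta,6d_{\rm tr}b_*)$.
2. If $d_*=d$, set $M=I$ and $K=1$. Otherwise:
   - Draw a $d\times d$ matrix $G$ of independent standard Gaussians. Release $\tilde\Sigma=\Sigma(\theta_{\rm w})+Z$, where $Z=\frac{\sqrt6}{2N}(G+G^\top)$.
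   - Let $\hat\Sigma$ be the positive part of $\tilde\Sigma-tI$, for the least $t\ge0$ that makes $\operatorname{tr}\hat\Sigma\le1$.
   - Set $A=2\kappa\hat\Sigma$, $\ K=2/\tau$ and $M=K\,A\big(A+(1-\tau/2)I\big)^{-1}$.
3. Using filtered phases, output the point returned by $\mathrm{Restart}(\theta_{\rm w},\Delta',400d_*b_*)$.

On every run, $0\preceq M\preceq KI$ and $\operatorname{tr}M\le8d_*$. The algorithm uses $O(HK\log(N+2))$ full gradients and at most one eigendecomposition.

### 4.5 Theoretical Analyses

We answer three questions: what risk the algorithm attains, whether that risk is optimal, and whether its sample size is needed. Define
$$N_0=(d_*+H)\sqrt{d+d_{\rm tr}} .$$
If $d_*<d$, then $N_0\asymp d_*\sqrt d$.

**Theorem 1 (Informal).** *If $N\ge CN_0$, GN-Spider is private and has expected excess risk $O(Ud_*/N^2)$. For every $N$, Step 1 alone has risk $O(\min\{\Delta,\,U,\,Ud_{\rm tr}/N^2\})$.*

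The formal statement and proof are in Appendix A.1. Substituting (3) gives (2).

**Theorem 2 (Informal).** *If $N\ge d_*^{3/2}$, then $\mathcal R=\Omega(Ud_*/N^2)$. The same holds under $(\epsilon,\delta)$-DP for small $\delta$ with $\log(1/\delta)=O(d_*)$.*

The details are in Appendix A.2. Since $N_0\ge d_*^{3/2}$, the two theorems show that whenever $N\ge CN_0$ and $d_*\ge C$,
$$\boxed{\ \mathcal R\asymp\frac{U}{N^2}\,\min\Big\{d,\frac{\kappa}{(1-\nu)_+}\Big\}\ }$$
with absolute constants.

**Theorem 3 (Informal).** *If $0<\nu\le1$ and $N\le c\nu\kappa\sqrt d$, then $\mathcal R=\Omega(U\min\{1,\nu^2d/N^2\})$.*

The details are in Appendix A.3. Fix $\nu\in(0,1)$, and let $C_\nu\le\kappa\le d$ and $n\ge8$. With constants that depend only on $\nu$, the three theorems give
$$\mathcal R\asymp\begin{cases}U\min\{1,d/N^2\},&N\le c_\nu\kappa\sqrt d,\\[2pt] U\kappa/N^2,&N\ge C_\nu\kappa\sqrt d.\end{cases}$$
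For fixed $\nu\ge1$, the first line holds at all these sample sizes, by Theorem 1 and part (ii) of the formal version of Theorem 2.

## 5 Evaluation

Our evaluation compares guarantees; we report no experiments. Logarithmic factors are omitted from the earlier bounds.

| Result | Excess risk divided by $U$ | Range |
|---|---|---|
| DPAdapter [26] | $\sqrt{Hd\Delta/U}\,/N$ | |
| Private PL methods [11, 17, 25] | $Hd/N^2$ | |
| Warm-started Spider [15] | $d/N^2$, from its gradient norm bound | large $N$ |
| Step 1 | $(\kappa+\nu d)/N^2$ | all $N$ |
| GN-Spider | $d_*/N^2$, optimal | $N\ge CN_0$ |

**Comparison with DPAdapter.** We have $\min\{\Delta,Ud_{\rm tr}/N^2\}\le\sqrt{\Delta UHd}/N$. After substituting (3), the right side is (1) without the factor $\sqrt{\log(n/\delta)}$. So our guarantee is never worse.

**Comparison with Trace Bounds.** Step 1 is a bound of the Hessian-trace type [16, 23], and for constant $\nu>0$ it still grows linearly in $d$. GN-Spider removes the term $\nu d$ entirely when $\nu<1$. This is consistent with [3], whose hard instances correspond to $\nu\ge1$.

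**Impact of Parameter Robustness.** For $\nu\le1/2$ and $\kappa\le d$, the optimal large-sample risk has order $\mu^2\beta_1^2\beta_2\rho^4/N^2$. One factor $\rho^2$ is the variance of the noise, and the other counts the directions in which noise matters. For $\nu\ge1$, the risk has order $\mu\beta_1^2\rho^2d/N^2$, and only the first effect remains.

## 6 Discussion

Theorem 3 is proved for zCDP only. It matches Theorem 1 up to factors that depend on $\nu$, so the threshold is not determined as $\nu$ tends to $0$ or $1$. Under $(\epsilon,\delta)$-DP, we prove that the factor $\log(1/\delta)$ in (2) is necessary only when $\log(1/\delta)=O(d_*)$.

The risk $\mathcal R$ is a worst case over $\Delta$, and a promise of a very large PL region might lower it. Finally, Step 2 forms a $d\times d$ matrix, which is polynomial but impractical for large networks.

## 7 Related Work

**Private Optimization under PL.** Bound (1) is derived in [26] from the stationarity bound of Zhang et al. [22]. Wang, Ye and Xu [25] proved the quadratic rate, and Hong, Wang and Zhou [11] removed its logarithms with geometrically decreasing noise. Menart et al. [17] and Lowy, Ullman and Wright [15] are closest to our work. Our filtered phase is a preconditioned form of Spider [10], which was made private in [2]. We take the noise schedule from [11], restarts with a gradient-norm stopping rule from [17], and warm starting from [15].

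**Dimension-Free Private Learning.** Earlier guarantees rely on linear models [20], decaying gradient components [13], or a fixed Hessian majorant of small trace [16, 23]. Projecting noisy gradients on a subspace estimated from public data appears in [12, 24], and our matrix release is that of [9]. The new point here is that PL itself supplies the low-dimensional structure, with a sharp threshold at $\nu=1$. Small model curvature is known to arise in wide networks [14].

**Lower Bounds.** We use packing under zCDP [4], fingerprinting [5, 8], the group privacy argument of [21], and padding [3]. Our contribution is the two families of hard composite losses.

## 8 Conclusion

In the DPAdapter model, the large-sample cost of privacy is governed by $\min\{d,\kappa/(1-\nu)_+\}$. When the curvature of the model lies below the PL constant, parameter robustness takes the place of the parameter count in the rate. The parameter count then determines only how much data is needed to reach that rate.

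# Appendix

## A Theoretical Results

### A.1 Proof of Theorem 1

**Theorem 4 (Formal version of Theorem 1).** *Let Assumptions 1 and 2 hold.*

*(i) For every $N$, Step 1 is $\zeta^2/2$-zCDP. On admissible datasets, $\mathbb E\,u(\theta_{\rm w})\le C\min\{\Delta,\,U,\,Ud_{\rm tr}/N^2\}$.*

*(ii) If $N\ge CN_0$, Algorithm 1 is $\zeta^2/2$-zCDP. On admissible datasets, its output satisfies $\mathbb E\,u(\theta_{\rm out})\le CUd_*/N^2$.*

We begin with two deterministic lemmas. The first is a standard estimate for composite losses [7, 18].

**Lemma A.1.** *Inequality (4) holds for all $\theta$ and $h$.*

*Proof.* Smoothness of $f$ gives $f_{\theta+h}(x_i)=f_\theta(x_i)+\langle\nabla f_\theta(x_i),h\rangle+e_i$ with $|e_i|\le\nu\|h\|^2/2$. Since $\ell$ is $1$-Lipschitz, dropping $e_i$ changes the loss by at most $|e_i|$. Now apply $\kappa$-smoothness of $\ell$ at $f_\theta(x_i)$, and average over $i$. ∎

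**Lemma A.2.** *Let $\nu<1$ and $g=\nabla L(\theta)$. Suppose that $\|g\|^2\ge2u(\theta)$, and that $\kappa\Sigma(\theta)\preceq A+\frac\tau2I$ for some $A\succeq0$. Then $M=\frac2\tau A(A+(1-\frac\tau2)I)^{-1}$ satisfies $\|g\|_M^2\ge2u(\theta)$.*

*Proof.* Put $a=1-\tau/2=\nu+\tau/2$. Then $\kappa\Sigma(\theta)+\nu I\preceq A+aI$. Taking $h=-(A+aI)^{-1}g$ in (4) and using $u(\theta+h)\ge0$ gives $g^\top(A+aI)^{-1}g\le2u(\theta)$. Hence
$$\tfrac\tau2\|g\|_M^2=\|g\|^2-a\,g^\top(A+aI)^{-1}g\ge2(1-a)u(\theta)=\tau u(\theta).\qquad∎$$

The next lemma controls the restarts, including runs that leave the PL region.

**Lemma A.3.** *Consider $\mathrm{Restart}(\theta,\Gamma_0,\omega)$, and let $\hat\theta$ be its output. Suppose that each phase $j$ has a random variable $W_j\ge0$, determined by the noise of phases $1,\dots,j$, such that for some $\lambda\le\omega$:*

- *(P1) The phase increases $u$ by at most $W_j$.*
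- *(P2) Given the earlier phases, $\mathbb E\,(W_j-\Gamma_j/4)_+^2\le4^{J-j}\lambda^2$.*

*Then $\mathbb E\,u(\hat\theta)\le u(\theta)+\Gamma_0$. Suppose in addition that $u(\theta)\le\Gamma_0$ and:*

- *(P3) If the phase starts with $u\le8\Gamma_j$ and $W_j\le\Gamma_j/2$, it ends with $u\le\Gamma_j$.*

*Then $\mathbb E\big[u(\hat\theta)\mathbf 1\{u(\hat\theta)>\Gamma_J\}\big]\le304\lambda$.*

*Proof.* The case $J=0$ is trivial. Otherwise $\Gamma_j\ge8^{J-j}\omega$, so (P2) bounds the conditional mean of $W_j$ by $\frac54\Gamma_j$. Given phases $1,\dots,j$, the sum $\sum_{i>j}W_i$ therefore has mean at most $\Gamma_j$. Taking $j=0$ proves the first claim.

Let $B_j$ be the event that $j$ is the first phase with $W_j>\Gamma_j/2$. If no $B_j$ occurs, then $u(\hat\theta)\le\Gamma_J$ by (P3). On $B_j$ we have $u(\hat\theta)\le8\Gamma_j+\sum_{i\ge j}W_i$, and $X_j=(W_j-\Gamma_j/4)_+$ exceeds $\Gamma_j/4$. Thus
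$$\mathbb E[u(\hat\theta)\mathbf 1_{B_j}]\le\mathbb E[(9\Gamma_j+W_j)\mathbf 1_{B_j}]\le38\,\mathbb E[X_j\mathbf 1_{B_j}]\le\frac{152\,\mathbb EX_j^2}{\Gamma_j}\le152\cdot2^{j-J}\lambda .$$
Summing over $j$ proves the second claim. ∎

**Lemma A.4.** *A gradient phase has cost at most $48/(n^2b)$. On admissible datasets, the phases of Step 1 satisfy (P1)–(P3) with $\lambda=2b_*$.*

*Proof.* Each gradient has sensitivity at most $2/n$, so the cost is at most $T\cdot\frac4{n^2}\cdot\frac{4\eta}b=\frac{48}{n^2b}$.

Write $u_t=u(\vartheta_t)$, $g_t=\nabla L(\vartheta_t)$ and $Q_t=\kappa\Sigma(\vartheta_t)+\nu I$. Then $\eta\|Q_t\|\le1/4$ and $\operatorname{tr}Q_t\le d_{\rm tr}$. By (4),
$$u_{t+1}\le u_t-\tfrac\eta2\|g_t\|^2+\xi_t,\qquad
\xi_t=\underbrace{-\tfrac\eta4\|g_t\|^2-\eta\langle g_t,z_t\rangle}_{\xi_t'}+\underbrace{\eta^2z_t^\top Q_tz_t}_{\xi_t''}.$$
Given the past, Gaussian integration yields
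$$\mathbb Ee^{2\xi_t'/b}=1,\qquad \mathbb Ee^{2\xi_t''/b}=\det(I-\eta Q_t)^{-1/2}\le e^{\eta d_{\rm tr}}.$$
By Cauchy–Schwarz and Jensen, $\mathbb Ee^{w\xi_t/b}\le e^{\eta d_{\rm tr}/2}$ for all $w\in[0,1]$. Define
$$W=\max\Big\{\max_{0\le t\le T}\sum_{i<t}\xi_i,\ \ \sum_{i<T}(1-\eta)^{T-1-i}\xi_i\Big\}\ge0 .$$
Property (P1) is immediate.

Apply the maximal inequality for nonnegative supermartingales to the first term of $W$, and Markov's inequality to the second. Since $\eta T=3$, this gives
$$\Pr[W>\tfrac32bd_{\rm tr}+x]\le2e^{-x/b}.$$
In phase $j$ we have $\frac32b_jd_{\rm tr}\le\Gamma_j/4$. Hence $\mathbb E(W-\Gamma_j/4)_+^2\le4b_j^2$, which is (P2).

Suppose $u_0\le8\Gamma_j$ and $W\le\Gamma_j/2$. Then $u_t\le8.5\,\Gamma_j\le2\Delta$ for all $t$, so PL gives $u_{t+1}\le(1-\eta)u_t+\xi_t$. Therefore $u_T\le8e^{-3}\Gamma_j+W\le\Gamma_j$, which is (P3). ∎

**Lemma A.5.** *A filtered phase has the following properties.*

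*(a) Its path has length at most $16\sqrt{K\Gamma}$. If $H^2K\Gamma\le1/32$, its cost is at most $48/(n^2b)$.*

*(b) Given Steps 1 and 2, the phases of Step 3 satisfy (P1) and (P2) with $\lambda=400d_*b_*$. They satisfy (P3) if $\|\nabla L\|_M^2\ge2u$ at every iterate with $u\le\Delta'$.*

*Proof.* (a) Since $M\preceq KI$, each step has length at most $\eta\sqrt K$. Each gradient difference therefore has sensitivity at most $2H\eta\sqrt K/n$. The total cost is at most
$$\frac4{n^2b}\big(1+T^2H^2\eta^2K\big)=\frac4{n^2b}\big(1+256H^2K\Gamma\big).$$

(b) The gradient error is $\hat g_t-\nabla L(\vartheta_t)=e_t$, where $e_t=z_0+\dots+z_t$. Let $E=\max_{t<T}\|e_t\|_M$, counting any unused noise, and let $W=8E^2$. Every step that is taken satisfies
$$u_{t+1}\le u_t-\eta\big(\|\hat g_t\|_M-\|e_t\|_M\big)+\tfrac12HK\eta^2\le u_t-\eta\big(\tfrac34\sqrt\Gamma-E\big).\tag{5}$$
The total increase is thus at most $16\sqrt\Gamma\,(E-\frac34\sqrt\Gamma)_+\le\frac{16}3E^2\le W$. This is (P1).

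Doob's $L^4$ inequality and the Gaussian fourth moment give
$$\mathbb EW^2\le64\,(4/3)^4\cdot3\,(2b\operatorname{tr}M)^2\le(400d_*b)^2 ,$$
which implies (P2).

For (P3), suppose $u_0\le8\Gamma\le\Delta'$ and $W\le\Gamma/2$, so that $E\le\sqrt\Gamma/4$. By (5), each step lowers $u$ by at least $8\Gamma/T$. If all $T$ steps are taken, then $u_T=0$. If the phase stops at time $t$, then $u_t\le\Delta'$ and
$$2u_t\le\|\nabla L(\vartheta_t)\|_M^2\le\big(\tfrac54\sqrt\Gamma\big)^2\le2\Gamma .\qquad∎$$

*Proof of Theorem 4.* **Part (i).** Step 1 costs at most $\sum_j48/(n^2b_j)\le96/(n^2b_*)=\zeta^2/3$. Lemmas A.3 and A.4 give $\mathbb E\,u(\theta_{\rm w})\le2\Delta\le1$, and also
$$\Delta'\le48d_{\rm tr}b_*,\qquad\mathbb E\big[u(\theta_{\rm w})\mathbf 1\{u(\theta_{\rm w})>\Delta'\}\big]\le608b_* .\tag{6}$$
This proves (i). Note that $\Delta'$ does not depend on the data.

**Privacy in part (ii).** By (6) and $N\ge CN_0$, the product $(d_*+H)^2\Delta'$ is below any prescribed absolute constant once $C$ is large. If $d_*=d$, then $K=1$. If $d_*<d$, then $d_*=\kappa/\tau$ and $H\le2\kappa$, so $K\le2d_*$ and $H^2K\le8d_*^2$. In both cases $H^2K\Delta'\le1/32$, and Step 3 costs at most $\zeta^2/3$ by Lemma A.5(a).

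The matrix $\Sigma(\theta_{\rm w})$ has Frobenius sensitivity at most $\sqrt2/n$. Step 2 post-processes $\Sigma(\theta_{\rm w})+\frac{\sqrt6}NG$, so it also costs at most $\zeta^2/3$. None of this uses Assumption 3.

**Validity of the filter.** If $M=I$, the hypothesis for (P3) in Lemma A.5(b) follows from Assumption 3. Now let $d_*<d$. We use the bound $\Pr[\|G\|>2\sqrt d+t]\le e^{-t^2/2}$ from [6]. It shows that, with probability at least $1-e^{-d/2}$,
$$\|Z\|\le3\sqrt{6d}/N\le1/(16d_*).\tag{7}$$
By Weyl's inequality, the threshold $t$ in Step 2 is at most $\|Z\|$. Hence $\Sigma(\theta_{\rm w})\preceq\hat\Sigma+2\|Z\|I$.

By Lemma A.5(a), every iterate $\theta$ of Step 3 lies within distance
$$R=16\sqrt{K\Delta'}\sum_{j\ge1}8^{-j/2}\le9\sqrt{K\Delta'}$$
of $\theta_{\rm w}$. For large $C$ we have $R^2\le162d_*\Delta'\le1/(8d_*)$. Since $\nabla f$ is $1$-Lipschitz, $\Sigma(\theta)\preceq2\Sigma(\theta_{\rm w})+2R^2I$. On the event (7), therefore,
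$$\kappa\Sigma(\theta)\preceq A+\kappa\big(4\|Z\|+2R^2\big)I\preceq A+\frac{\kappa}{2d_*}I=A+\frac\tau2I .$$
Lemma A.2 now supplies the hypothesis for (P3).

**Utility in part (ii).** Condition on Steps 1 and 2, and apply Lemma A.3 to Step 3. There are three cases.

- Suppose $u(\theta_{\rm w})\le\Delta'$, and either $M=I$ by the case $d_*=d$ or (7) holds. The conditional risk is at most $(8+304)\cdot400d_*b_*$.
- Suppose $u(\theta_{\rm w})>\Delta'$. The conditional risk is at most $2u(\theta_{\rm w})$. By (6), this case contributes at most $1216b_*$.
- Suppose $d_*<d$, $u(\theta_{\rm w})\le\Delta'$, and (7) fails. This case contributes at most $2\Delta'e^{-d/2}$, which is $O(b_*)$ because $d_{\rm tr}\le2d$.

The total is $O(d_*/N^2)$. ∎

### A.2 Proof of Theorem 2

**Theorem 5 (Formal version of Theorem 2).** *Suppose $d_*\ge C$.*

*(i) If $N\ge d_*^{3/2}$, then $\mathcal R\ge cUd_*/N^2$.*

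*(ii) If $\nu\ge1$ and $n\ge4$, then $\mathcal R\ge cU\min\{1,d/N^2\}$.*

*(iii) Let $\epsilon\le1$ and $0<\delta\le(30n)^{-2}$, and define $\zeta$ by (3). If $N\ge d_*^{3/2}$, the minimax risk over $(\epsilon,\delta)$-DP algorithms is at least*
$$cU\,\frac{d_*\min\{d_*,\log(1/\delta)\}}{n^2\epsilon^2}.$$

Let $\mathcal S_k=\{\pm k^{-1/2}\}^k$. We need two estimation bounds. Both use known techniques [4, 5, 8, 21], and we include the proofs to fix the parameter ranges.

**Lemma A.6.** *Let $s$ be uniform on $\mathcal S_k$. Suppose each dataset $\mathcal D_s$ differs from one fixed dataset in at most $m$ records. Let $\hat s$ be a $\zeta^2/2$-zCDP output on $\mathcal D_s$ with $\|\hat s\|\le1$. Then for $t>0$,*
$$\Pr[\langle\hat s,s\rangle>t]\le\frac{m^2\zeta^2+2}{t^2k}.$$

*Proof.* If $\hat s$ is instead computed on the fixed dataset, it is independent of $s$. The event then has probability at most $e^{-kt^2/2}$, by Hoeffding's inequality. The two joint laws of $(s,\hat s)$ have KL divergence at most $m^2\zeta^2/2$. Data processing gives $\Pr[\langle\hat s,s\rangle>t]\cdot kt^2/2\le m^2\zeta^2/2+\log2$. ∎

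**Lemma A.7.** *Let $k\ge2025$, $\epsilon\le1$ and $0<\delta\le(30n)^{-2}$. Put*
$$a=\min\{\tfrac12\log\tfrac1\delta,\ \tfrac k{2025}\},\qquad m_1=\lfloor\sqrt{k/a}/45\rfloor,\qquad m_2=\lfloor a/\epsilon\rfloor,$$
*and suppose $m=m_1m_2\le n$. Let $\hat s$, with $\|\hat s\|\le1$, be an $(\epsilon,\delta)$-DP estimate of the mean $\bar s$ of $m$ points of $\mathcal S_k$. Then $\mathbb E\|\hat s-\bar s\|\ge1/8$ on some input.*

*Proof.* Draw $\pi$ uniformly from $[-k^{-1/2},k^{-1/2}]^k$. Draw $s_1,\dots,s_{m_1}$ independently from the product law on $\mathcal S_k$ with mean $\pi$, and repeat each of them $m_2$ times. The posterior mean of $\pi$ is $\frac{m_1}{m_1+2}\bar s$. So the variables $Y_i=\langle\hat s,s_i-\pi\rangle$ satisfy
$$\sum_i\mathbb EY_i=\frac{2m_1}{m_1+2}\,\mathbb E\langle\hat s,\bar s\rangle.\tag{8}$$

Replace $s_i$ in the input by an independent copy. The output is then independent of $s_i$ given $\pi$. Group privacy and Hoeffding's inequality give
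$$\Pr[Y_i>t]\le e^{a-kt^2/2}+m_2\sqrt\delta .$$
We have $Y_i\le2$ and $a\ge1$. Integrating this tail from $\sqrt{2a/k}$ gives $\mathbb EY_i\le3\sqrt{a/k}+2m_2\sqrt\delta$. The left side of (8) is thus at most $2/15$, and so $\mathbb E\langle\hat s,\bar s\rangle\le1/5$.

Finally, $\|\bar s\|\le1$ and $\mathbb E\|\bar s\|^2\ge\mathbb E\|\pi\|^2=1/3$. Hence $\mathbb E\|\hat s-\bar s\|\ge\mathbb E\langle\bar s-\hat s,\bar s\rangle\ge\frac13-\frac15>\frac18$. ∎

Write $\psi_r$ for the Huber function: $\psi_r(t)=t^2/2$ if $|t|\le r$, and $\psi_r(t)=r|t|-r^2/2$ otherwise. Both $\psi_r(t)$ and $\psi_r(\|\theta\|)$ are convex, $r$-Lipschitz and $1$-smooth.

*Proof of Theorem 5.* An instance for $\nu=1$ is also an instance for larger $\nu$, so assume $\nu\le1$. Let $k=\lfloor d_*/20\rfloor$. The model uses only $k$ coordinates, and we treat $\theta$ as a point of $\mathbb R^k$. Set $\theta_0=0$ and $h(\theta)=\psi_{1/2}(\|\theta\|)$. Let $r=1/(20k)$ if $\tau>0$, and $r=1/2$ if $\tau=0$.

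**The records.** We specify a record by its model function and its loss, which are selected by $x$ and $y$.

- An *anchor* $(j,\pm)$ has $f_\theta=\nu h(\theta)\pm\theta_j/2$ and $\ell(t)=\nu t+(\tau/r)\psi_r(t)$.
- A *signal* $s\in\mathcal S_k\cup\{0\}$ has $f_\theta=\nu h(\theta)-\langle s,\theta\rangle/2$ and $\ell(t)=t$.

Every model function is $1$-Lipschitz and $\nu$-smooth. The anchor loss has Lipschitz constant $\nu+\tau=1$ and smoothness $20k\tau\le\kappa$.

If $\tau>0$, include $\lfloor n/(4k)\rfloor$ copies of each of the $2k$ anchors. Since $n\ge N\ge4k$, they form a fraction $q\in[1/4,1/2]$ of the data. If $\tau=0$, include no anchors and put $q=0$. Add $m$ signals from $\mathcal S_k$, with mean $\bar s$, and fill the dataset with zero signals. We will choose $m$ so that $p=m/n\le r/2$. Then
$$L(\theta)=F(\theta)-\tfrac p2\langle\bar s,\theta\rangle,\qquad
F(\theta)=\nu(1-q\tau)h(\theta)+10q\tau\sum_{j,\pm}\psi_r\big(\nu h(\theta)\pm\tfrac{\theta_j}2\big).$$

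**Admissibility.** The map $(a,t)\mapsto\psi_r(a+t)+\psi_r(a-t)$ is convex, and it is nondecreasing in $a\ge0$. Hence $F$ is convex. On the ball $\|\theta\|\le r$,
$$F(\theta)=\big[\nu(1-q\tau)+5q\tau\big]\frac{\|\theta\|^2}2+\tfrac52q\tau k\nu^2\|\theta\|^4 .$$
The bracket lies in $[1,3.5]$. The Hessian of the quartic term lies between $0$ and $15\tau kr^2I\preceq I/2$. So $I\preceq\nabla^2F\preceq4I$ on the ball.

On the sphere $\|\theta\|=r$ we have $L(\theta)-L(0)\ge r^2/2-pr/2\ge r^2/4$. By convexity, $u>r^2/4$ outside the ball, and the minimizer lies inside it. On the ball, the Hessian bounds give
$$2u\le\|\nabla L\|^2\le32u .$$
In particular $u(0)\le p^2/8$. The dataset is therefore admissible with $\Delta=r^2/8$.

**Reduction to estimation.** Given an output $\theta$, let $\hat s$ be the projection of $\frac2p\nabla F(\theta)$ onto the unit ball. This is post-processing, because $F$ is public. We have $\|\hat s-\bar s\|\le\min\{2,\frac2p\|\nabla L(\theta)\|\}$. Whether or not $\theta$ lies in the ball of radius $r$, it follows that
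$$u(\theta)\ge p^2\|\hat s-\bar s\|^2/128.\tag{9}$$

For (i), take $m=\lfloor\sqrt k/(4\zeta)\rfloor$. The condition $N\ge d_*^{3/2}$ ensures $p\le r/2$. Let all $m$ signals equal one uniform $s\in\mathcal S_k$. Lemma A.6 with $t=1/2$ shows that $\|\hat s-s\|\ge1/2$ with probability at least $1/2$. By (9), $\mathbb Eu=\Omega(p^2)=\Omega(k/N^2)$.

For (ii), we have $r=1/2$. The same argument applies with $m=\lfloor\min\{n/4,\sqrt k/(4\zeta)\}\rfloor$.

For (iii), take $m$ from Lemma A.7. It satisfies $m\asymp\sqrt{ka}/\epsilon$ and $m\le\sqrt k/(4\zeta)$, so again $p\le r/2$. Lemma A.7 and (9) give $\mathbb Eu=\Omega(ka/(n\epsilon)^2)$. ∎

### A.3 Proof of Theorem 3

**Theorem 6 (Formal version of Theorem 3).** *Let $0<\nu\le1$, $\kappa\ge96$, $d\ge C/\nu^2$ and $n\ge8$. If $N\le c\nu\kappa\sqrt d$, then $\mathcal R\ge cU\min\{1,\nu^2d/N^2\}$.*

The construction lets a small fraction of the records create one sharp direction $s$. The other records use the curvature of the model to confine all near-minimizers to a cone around $s$.

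*Proof.* Put $k=d-1$ and $\gamma=\nu/52$. For large $C$ we have $\gamma^2k\ge8$. Let
$$m=\big\lfloor\min\{n/3,\ \gamma\sqrt k/(2\zeta)\}\big\rfloor,\qquad p=m/n .$$
For small $c$, the hypotheses give
$$\tfrac13\ge p\ge\min\{1/6,\ \gamma\sqrt k/(4N)\}\ge16/\kappa.\tag{10}$$

Write $\theta=(v,w)\in\mathbb R\times\mathbb R^k$ and set $\theta_0=0$. Define $h(\theta)=\psi_1(\|\theta\|)$ and $\chi(\theta)=\|\theta\|-h(\theta)$. The function $\chi$ is $1$-Lipschitz, takes values in $[0,1/2]$, and is constant outside the unit ball. For $s\in\mathcal S_k$, define
$$R_1=v-\gamma\chi(\theta),\qquad R_2=\langle s,w\rangle-v-\gamma h(\theta)-p/16 .$$

**The records.** Let $a=n/\lfloor n/3\rfloor\le4$. The dataset $\mathcal D_s$ contains the records below, and is filled up with records of zero loss.

| Copies | $f_\theta$ | $\ell(t)$ |
|---|---|---|
| $\lfloor n/3\rfloor$ | $v$ | $4a\,\psi_{1/16}(t)$ |
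| $\lfloor n/3\rfloor$ | $a(2\gamma^2\chi^2-4\gamma v\chi)$ | $t$ |
| $m$ | $R_2/2$ | $(16/p)\,\psi_{p/16}(t)$ |

By (10), every loss is $1$-Lipschitz and $\kappa$-smooth. The first and third model functions are $1$-Lipschitz and $\nu$-smooth.

For the second, $v\chi$ and $\chi^2$ are $C^1$ on $\mathbb R^d$, with gradients of norm at most $1$. For $0<\|\theta\|<1$ we have $\|\nabla^2\chi\|\le1/\|\theta\|$, and both $|v|$ and $\chi$ are at most $\|\theta\|$. So the Hessians of $v\chi$ and $\chi^2$ have norms at most $3$ and $4$ there, and they vanish for $\|\theta\|>1$. The second model function is therefore $1$-Lipschitz, with smoothness at most $4(12\gamma+8\gamma^2)\le\nu$.

**Admissibility.** The empirical risk is
$$L=\big[4\psi_{1/16}(v)-4\gamma v\chi+2\gamma^2\chi^2\big]+4\psi_{p/8}(R_2).$$
If $|v|\le1/16$, the bracket equals $2R_1^2$. If $|v|\ge1/16$, it is at least $|v|/8-2\gamma|v|\ge1/256>p^2/32$. Hence $L\ge0$, and on the open set $\Omega=\{L<p^2/32\}$,
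$$L=2(R_1^2+R_2^2).$$

On $\Omega$, taking $\nabla\chi(0)=0$,
$$\tfrac14\nabla L=(R_1-R_2,\ R_2s)-\gamma(R_1\nabla\chi+R_2\nabla h).$$
We have $(R_1-R_2)^2+R_2^2\ge\frac{3-\sqrt5}2(R_1^2+R_2^2)$. So the first vector has norm at least $0.6\sqrt{R_1^2+R_2^2}$, while the second has norm at most $\sqrt2\gamma\sqrt{R_1^2+R_2^2}$. It follows that, on $\Omega$,
$$\|\nabla L\|^2\ge4(R_1^2+R_2^2)=2L .$$

Now $L(0)=p^2/128$. Gradient descent from $0$ with step size $1/H$ stays in $\Omega$, and multiplies $L$ by at most $1-1/H$ at each step. Hence $\inf L=0$, and $\mathcal D_s$ is admissible with $\Delta=p^2/128$.

**Near-minimizers reveal $s$.** Suppose $L(\theta)<(p/16)^2$. Then $\theta\in\Omega$ and $|R_1+R_2|\le\sqrt{L(\theta)}<p/16$. Since
$$R_1+R_2=\langle s,w\rangle-\gamma\|\theta\|-p/16,$$
we obtain $\langle s,w\rangle>\gamma\|\theta\|$.

Only $m$ records depend on $s$. Apply Lemma A.6 with $t=\gamma$ to $\hat s=w/\|\theta\|$, setting $\hat s=0$ if $\theta=0$. For uniform $s$ and any $\zeta^2/2$-zCDP algorithm,
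$$\Pr\big[L(\theta)<(p/16)^2\big]\le\frac{m^2\zeta^2+2}{\gamma^2k}\le\frac12 .$$
Thus $\mathbb Eu\ge p^2/512$, and (10) completes the proof. ∎
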